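\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\tr}{tr}

\title{Adapt the Accuracy, Not the Positions:\\
Asymptotically Optimal Designs for Squared Exponential\\
Gaussian Process Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian process surrogate is trained on simulations of adjustable accuracy, both the sample positions and the evaluation tolerances can be adapted to the goal. We determine what each contributes as the target error tends to zero. We assume a squared exponential kernel with fixed hyperparameters, independent Gaussian evaluation errors, and work $\epsilon^{-2s}$ for tolerance $\epsilon$, where $0<s\le1$. The error is the $L^q$ norm, $1\le q<\infty$, of the posterior standard deviation times a continuous positive weight. On every compact domain with nonempty interior, the positions need not depend on the weight: one family of designs becomes asymptotically optimal for any weight when its tolerances are multiplied by a normalized power of that weight. On convex domains of any dimension, an explicit functional of the weight and the equilibrium measure gives the asymptotic minimal work within a factor of two. On intervals and rectangles it gives the exact asymptotics. There, for the nonconvex range $s<1$, we also find the limiting positions and tolerances of all asymptotically optimal designs, and the exact saving over the best design with a single tolerance.
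\end{abstract}

\section{Introduction}

If many inverse problems with the same expensive forward model $y$ have to be solved, it pays to train a surrogate for $y$ in advance. The training data come from a numerical solver, so every sample involves two decisions: the parameter position $p_i$ and the solver tolerance $\epsilon_i$. Semler and Weiser~\cite{SW23} formulated the joint choice for Gaussian process regression as an optimization problem. In work-minimizing form it reads
\begin{equation}\label{eq:intro}
 \min_{\D=(p_i,\epsilon_i)_i}\ \sum_i\epsilon_i^{-2s}
 \quad\text{subject to}\quad \|w\sigma_\D\|_{L^q(\X)}\le\tau .
\end{equation}
Here $\sigma_\D$ is the posterior standard deviation, and the weight $w$ describes how surrogate errors propagate into the identified parameter. For rapidly converging solvers one has $s<1$, and the problem is nonconvex in the precisions $\epsilon_i^{-2}$ even when the positions are fixed. It is treated in~\cite{SW23} by a sequential heuristic. In two examples with the squared exponential kernel on a rectangle, $q=2$ and $s=1/2$, savings by factors of $100$ to $1000$ over a scheme that adapts only the positions are reported.

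Designs with tunable precision appear earlier in~\cite{SHW16}, and the approach has been extended to gradient data~\cite{SW24} and to posterior sampling~\cite{VUW24,VAUW24}. These papers are algorithmic and do not determine the minimum or the minimizers of~\eqref{eq:intro}. Allocating replications, which corresponds to $s=1$, is studied in~\cite{Binois,LG}. Precision-dependent cost is classical in information-based complexity, mainly for arbitrary linear measurements~\cite{Plaskota,PS}. For exact data, error bounds are available for greedy designs~\cite{NPU} and for the Gaussian kernel~\cite{KS}. For univariate processes of finite smoothness, the theory initiated by Sacks and Ylvisaker~\cite{SY,Ritter} gives optimal point densities that are powers of the weight. This supports the common practice of placing more points where $w$ is large.

We show that the squared exponential kernel behaves differently. All results concern the limit $\tau\to0$ with fixed hyperparameters, a fixed continuous positive weight, $1\le q<\infty$ and $0<s\le1$.
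\begin{enumerate}
\item \emph{The positions need not adapt} (Theorem~\ref{th:retune}). Let $\X\subset\R^d$ be compact with nonempty interior. Take asymptotically optimal designs for one weight $w_0$, and add a weight-independent design of negligible work. For any other weight $w$, multiplying the tolerances by a suitable multiple of $(w_0/w)^{q/(q+2s)}$ gives asymptotically optimal designs for $w$. No point is moved, and no constant factor is lost.
\item \emph{The minimal work is explicit} (Theorem~\ref{th:convex}). For convex $\X$ we determine it within a factor of at most two in every dimension, and exactly if $s=1$. We do the same for the best design with a single tolerance.
\item \emph{On intervals and rectangles the asymptotics are exact} (Theorems~\ref{th:box} and~\ref{th:fix}). For $\X=[-1,1]^2$, $q=2$ and $s=1/2$, the minimum in~\eqref{eq:intro} is
\[
 (2+o(1))\,\frac1\tau\Big(\frac{\log(1/\tau)}{\log\log(1/\tau)}\Big)^2
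 \Big(\int_\X (w\omega)^{2/3}\,dp\Big)^{3/2},
\]
where $\omega$ is the product arcsine density. Up to evaluations of negligible total work, \emph{every} asymptotically optimal design has point density $\omega$, whatever the weight, and tolerances proportional to $(\omega/w^2)^{1/3}$. The limiting saving over the best single tolerance is at most $2(2\max w/\min w)^{1/3}$, and the exponent $1/3$ is sharp.
\end{enumerate}

The proofs pass from the kernel to polynomial regression of growing degree. The link between the Gaussian kernel and polynomials is well known, see for instance~\cite{KS}. Large-degree limits of polynomial designs with linear cost go back to Kiefer and Studden~\cite{KiS}, and $D$-optimal designs converge to the equilibrium measure~\cite{BBLW,BBWN}. We use Landau's method of concentration operators~\cite{Landau}. Density conditions for polynomial sampling are proved in~\cite{BOC}, and Huang~\cite{Huang} has recently described the local structure of polynomial spaces and the redundancy needed for isometric sampling. These results count points or total precision. The new steps are a sharp local inequality for concave work, including its cases of equality, and an exchange argument that transfers optimality from one weight to another.

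Section~\ref{sec:setting} states the design problem and reduces it to polynomials. Section~\ref{sec:poly} provides lower and upper bounds for polynomial designs. The general results are proved in Section~\ref{sec:optimal}, and intervals and rectangles are worked out in Section~\ref{sec:box}.

\section{Surrogate model and design problem}\label{sec:setting}

Throughout, $\X\subset\R^d$ is compact with nonempty interior, $1\le q<\infty$ and $0<s\le1$. Lebesgue norms refer to $\X$, and a \emph{weight} is a continuous function $\X\to(0,\infty)$. The prior is a centered Gaussian process with kernel
\[
 k(p,p')=\sigma_f^2\exp\big(-\tfrac12(p-p')^TL^{-1}(p-p')\big),
\]
where $\sigma_f>0$ and the positive definite matrix $L$ are fixed. Its reproducing kernel Hilbert space on $\R^d$ is denoted by $H$.

\subsection{Accuracy and work}

\paragraph{Designs.}
A design $\D$ is a finite family of positions $p_i\in\X$ with tolerances $\epsilon_i>0$, or equivalently with precisions $v_i=\epsilon_i^{-2}$. The evaluation errors are independent and $\mathcal N(0,\epsilon_i^2)$. Positions may be repeated, and $\D\cup\D'$ denotes concatenation. For a positive function $u$, the design $u\D$ has the same positions and the precisions $u(p_i)v_i$.

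Put $\|f\|_\D^2=\sum_iv_if(p_i)^2$. The posterior covariance is the reproducing kernel for the squared norm $\|f\|_H^2+\|f\|_\D^2$, so that
\begin{equation}\label{eq:sigma}
 \sigma_\D(p)=\sup\{|f(p)| : \|f\|_H^2+\|f\|_\D^2\le1\}.
\end{equation}
In particular, additional data decrease $\sigma_\D$, and changing all precisions by factors that are uniformly $1+o(1)$ changes $\sigma_\D$ by such a factor.

\paragraph{The optimization problem.}
The accuracy and work models of~\cite{SW23} are
\[
 E_w(\D)=\|w\sigma_\D\|_{L^q},\qquad W(\D)=\sum_iv_i^s .
\]
Let $W_*(\tau,w)$ be the infimum of $W(\D)$ subject to $E_w(\D)\le\tau$. Let $W_{\rm fix}(\tau,w)$ be the same infimum over designs whose tolerances are all equal; their positions and their common tolerance are both optimized. A family $\D_\tau$ is \emph{asymptotically optimal} for $w$ if
\[
 E_w(\D_\tau)\le(1+o(1))\tau,\qquad W(\D_\tau)\le(1+o(1))W_*(\tau,w)\qquad(\tau\to0).
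\]

\begin{remark}
For $s>1$, splitting an evaluation into many cheap ones preserves $\sigma_\D$ and drives the work to zero. Hence $s\le1$ is the range in which the problem with free positions is meaningful.
\end{remark}

\paragraph{Normalization.}
Let $P_j$ be the space of polynomials of total degree at most $j$, and $N_j=\dim P_j$. We set
\[
 n=\min\{j: j!\ge\tau^{-2}\}\sim\frac{2\log(1/\tau)}{\log\log(1/\tau)},\qquad
 \Delta=\Big\lceil\frac n{\sqrt{\log n}}\Big\rceil,\qquad N=N_n\sim\frac{n^d}{d!}.
\]
Note that $N_{n\pm2\Delta}\sim N$. A family $\D_\tau$ is \emph{regular} if $W(\D_\tau)=O(N\tau^{-2s})$ and $\|\sigma_{\D_\tau}\|_{L^q}=O(\tau)$. Its \emph{work and error measures}
\[
 \mm_\tau=\frac1N\sum_i(\tau^2v_i)^s\delta_{p_i},\qquad
 \ee_\tau=(\sigma_{\D_\tau}/\tau)^q\,dp
\]
then have bounded mass, and $\tau^2\sum_iv_i\le(\tau^{2s}W(\D_\tau))^{1/s}=n^{O(1)}$. We use the same terms for families defined only along a sequence $\tau\to0$.

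\subsection{Reduction to polynomial regression}

The standard deviation of weighted least squares regression in $P_j$ is
\[
 S_j[\D](p)=\sup\{|F(p)|:F\in P_j,\ \|F\|_\D\le1\}.
\]
For constants $c>0$ it satisfies $S_j[c\D]=c^{-1/2}S_j[\D]$.

\begin{lemma}\label{le:reduce}
As $\tau\to0$, the following estimates hold uniformly on $\X$.
\begin{enumerate}
\item[(a)] For a fixed weight $u$ and all designs $\D$,
$S_{n+\Delta}[u\D]\le(1+o(1))u^{-1/2}S_{n+2\Delta}[\D]$.
\item[(b)] If $\|\sigma_{\D_\tau}\|_{L^1}=O(\tau)$, then $S_{n-2\Delta}[\D_\tau]\le(1+o(1))\sigma_{\D_\tau}$.
\item[(c)] If $\tau^2\sum_iv_i\le n^{O(1)}$, then $\sigma_{\D_\tau}\le(1+o(1))S_{n+\Delta}[\D_\tau]+o(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Weierstrass theorem there are $\phi\in P_\Delta$ with $\phi/\sqrt u\to1$ uniformly. Apply the definition of $S_{n+2\Delta}[\D]$ to $\phi F$ for $F\in P_{n+\Delta}$.

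For the other claims put $z=L^{-1/2}p$ and $g(p)=\sigma_fe^{-|z|^2/2}$. The functions $gz^\gamma/\sqrt{\gamma!}$ form an orthonormal basis of $H$~\cite{SHS}. Expanding $F\in P_j$ in the tensor Legendre polynomials of a cube inside $\X$ shows that its monomial coefficients have $\ell^1$ norm at most $C^{j+1}\|F\|_{L^1}$. By the reproducing property, the $j$th derivative of $f\in H$ along a unit vector in the $z$ coordinates is at most $\sigma_f\sqrt{(2j-1)!!}\,\|f\|_H$, and $(2j-1)!!\le2^jj!$. Hence, with $F_f$ the Taylor polynomial of $f$ of degree $j$ at the origin,
\[
 \|gF\|_H\le C^{j+1}\sqrt{j!}\,\|gF\|_{L^1},\qquad
 \|f-F_f\|_{L^\infty}\le C^{j+1}\|f\|_H/\sqrt{j!}.
\]
We have $(n-\Delta)!\le\tau^{-2}(n-\Delta)^{1-\Delta}$, $(n+\Delta)!\ge\tau^{-2}n^\Delta$ and $\Delta\log n/n\to\infty$. For small $\tau$ it follows that
\begin{equation}\label{eq:two}
 \|gF\|_H\le e^{-n}\tau^{-1}\|gF\|_{L^1}\quad(j=n-\Delta),\qquad
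 \|f-F_f\|_{L^\infty}\le e^{-n}\tau\|f\|_H\quad(j=n+\Delta).
\end{equation}

(b) Choose $\phi\in P_\Delta$ with $g\phi\to1$ uniformly. For $F\in P_{n-2\Delta}$ let $f=g\phi F$. By~\eqref{eq:sigma},
\[
 |f|\le\sigma_{\D_\tau}\,(\|f\|_H+\|f\|_{\D_\tau}).
\]
Integration and~\eqref{eq:two} give $\|f\|_H\le Ce^{-n}(\|f\|_H+\|f\|_{\D_\tau})$. Thus $\|f\|_H\le o(1)\|f\|_{\D_\tau}$, and the displayed inequality yields $|F|\le(1+o(1))\sigma_{\D_\tau}\|F\|_{\D_\tau}$.

(c) If $f$ is admissible in~\eqref{eq:sigma}, then $\|F_f\|_{\D_\tau}\le1+e^{-n}n^{O(1)}$ and $|f|\le|F_f|+e^{-n}\tau$ by~\eqref{eq:two}.
\end{proof}

\section{Polynomial designs}\label{sec:poly}

Suppose that $\|\cdot\|_\D$ is a norm on $P_j$. Then $S_j[\D]^2$ is the sum of the squares of any $\D$-orthonormal basis. The \emph{leverages} $\ell_i=v_iS_j[\D](p_i)^2$ satisfy $0\le\ell_i\le1$ and $\sum_i\ell_i=N_j$.

\subsection{Designs with prescribed local accuracy}

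Our upper bounds use a penalized version of the exchange argument for $D$-optimal designs, compare~\cite{MSTX}.

\begin{lemma}\label{le:construct}
For all weights $\epsilon,t$ and every $j$ there is a design with tolerances $\epsilon(p_i)$ such that
\[
 S_j[\D]\le t\ \text{ on }\X,\qquad
 \ell_i\big(1+\epsilon(p_i)^2/t(p_i)^2\big)\ge1\ \text{ for all }i.
\]
If $\epsilon=t$, it has at most $2N_j$ points.
\end{lemma}

\begin{proof}
Let $A$ be the Gram matrix of a fixed basis of $P_j$ with respect to $\|\cdot\|_\D$. Maximize
\[
 \det A\,\prod_i\big(1+t(p_i)^2/\epsilon(p_i)^2\big)^{-1}
\]
over the number and the positions of the points. The determinant grows at most polynomially in the number of points, while the product decays exponentially. By compactness a positive maximum is attained. Adding a point $p$ multiplies $\det A$ by $1+S_j[\D](p)^2/\epsilon(p)^2$, and deleting $p_i$ multiplies it by $1-\ell_i$. Neither operation increases the objective, which gives the two inequalities. For $\epsilon=t$ we obtain $\ell_i\ge1/2$.
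\end{proof}

\subsection{The equilibrium measure}

In the rest of this section $\X$ is also convex. Markov's inequality then gives the Nikolskii inequality
\begin{equation}\label{eq:nik}
 \|F\|_{L^\infty}\le C(j+1)^{2d}\|F\|_{L^1},\qquad F\in P_j .
\end{equation}
Consider the probability densities
\[
 B_j(p)=N_j^{-1}\sup\{F(p)^2:F\in P_j,\ \|F\|_{L^2}\le1\}.
\]
We use one result from pluripotential theory~\cite[Theorem~B]{BBWN}: since Lebesgue measure has the Bernstein--Markov property by~\eqref{eq:nik}, the measures $B_j\,dp$ converge weakly to the normalized equilibrium measure $\mu$ of $\X$. For $\X=[-1,1]^d$ it is the product arcsine law, with density
\begin{equation}\label{eq:arcsine}
 \omega(p)=\prod_{l=1}^d\frac1{\pi\sqrt{1-p_l^2}}.
\end{equation}

\begin{lemma}\label{le:omega}
In the interior of $\X$, the measure $\mu$ has a continuous positive density $\omega$, and $B_j\to\omega$ locally uniformly.
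\end{lemma}

\begin{proof}
Suppose that the ball of radius $r$ around $p$ lies in $\X$ and $|p-p'|\le\delta r$. By convexity, $\X-p'\subset(1+\delta)(\X-p)$. Enlarging the domain decreases $B_j$, so a dilation gives $B_j(p)\le(1+\delta)^dB_j(p')$. Together with $\int B_j=1$ this shows that the $B_j$ are locally bounded and equicontinuous. The Arzel\`a--Ascoli theorem and weak convergence give locally uniform convergence. Comparison with a box containing $\X$ gives positivity.
\end{proof}

For $\psi\in C(\X)$ let $T_\psi$ be multiplication by $\psi$ followed by the $L^2$ projection onto $P_j$, regarded as an operator on $P_j$. A sequence of designs with associated degrees $j\to\infty$ is called \emph{tame} if
\[
 \sum_iv_i+\|S_j[\D]\|_{L^1}\le j^{O(1)}.
\]
If $\D_\tau$ is regular, then $\tau^2\D_\tau$ is tame with $j=n-2\Delta$, by Lemma~\ref{le:reduce}(b). The next two facts are of a known type~\cite{BBWN,BOC}; we include short proofs.

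\begin{lemma}\label{le:szego}
(a) The normalized eigenvalue counting measure of $T_\psi$ converges weakly to the image of $\mu$ under $\psi$.

(b) For a tame sequence, $N_j^{-1}\sum_i\ell_i\delta_{p_i}\to\mu$ weakly.
\end{lemma}

\begin{proof}
By uniform approximation it suffices to consider a polynomial $\psi$ with $|\psi|\le1$ on $\X$.

(a) For each $l$, the contractions $T_\psi^l$ and $T_{\psi^l}$ agree on $P_{j-l\deg\psi}$, which has codimension $O(N_j/j)$. Thus $N_j^{-1}\tr T_\psi^l=\int\psi^lB_j\,dp+o(1)\to\int\psi^l\,d\mu$.

(b) Define $T'_\psi$ like $T_\psi$, but with the inner product of the design. Its trace is $\sum_i\ell_i\psi(p_i)$. By tameness and~\eqref{eq:nik}, the two norms on $P_j$ are equivalent with constants $j^{O(1)}$. Fix $0<\theta\le1/2$. The operator $(I+\theta T_\psi)^{-1}(I+\theta T'_\psi)$ and its inverse have norm at most $j^{O(1)}$, and they equal the identity on $P_{j-\deg\psi}$. The logarithm of the determinant is therefore $O(N_j\log j/j)$. Since $T_\psi$ and $T_\psi'$ have their eigenvalues in $[-1,1]$ and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we get
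\[
 \theta\,|\tr T'_\psi-\tr T_\psi|\le2\theta^2N_j+o(N_j).
\]
Divide by $\theta N_j$, and let $j\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{A local lower bound for the work}

Let $x_0=e^{-(1-s)/s}$, and define for $x>0$
\[
 h(x)=\max_{0\le\ell\le1}\Big(\ell+s\ell\log\frac x\ell\Big)
 =\begin{cases}sx/x_0,&x\le x_0,\\ 1+s\log x,&x\ge x_0.\end{cases}
\]
Then $h(x)\le sx/x_0$ and $h(x)\le x^s$. If $s<1$, the continuous function $h(x)/x^s$ equals one only at $x=1$, and tends to zero at $0$ and at $\infty$. Consequently
\begin{equation}\label{eq:gap}
 \sup_{|x-1|\ge\eta}h(x)/x^s<1\qquad(s<1,\ \eta>0).
\end{equation}
One may think of $h(x)$ as a bound for the number of degrees of freedom that an evaluation of relative precision $x$ can resolve. The first step of the next proof is the determinant inequality familiar from the geometric Brascamp--Lieb inequality.

\begin{lemma}\label{le:matrix}
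Let $A=\sum_ia_ia_i^T\in\R^{M\times M}$ with $\det A\ge1$, and let $x_i>0$ satisfy $|a_i|^2\le x_i$. Then $\sum_ih(x_i)\ge M$.
\end{lemma}

\begin{proof}
Put $b_i=A^{-1/2}a_i$ and $\ell_i=|b_i|^2$. Since $\sum_ib_ib_i^T=I$, we have $\ell_i\le1$ and $\sum_i\ell_i=M$. Jensen's inequality in an eigenbasis of $A$ gives
\[
 0\le\log\det A=\sum_ib_i^T(\log A)b_i\le\sum_i\ell_i\log(x_i/\ell_i),
\]
where terms with $\ell_i=0$ vanish. Multiply by $s$ and add $\sum_i\ell_i$.
\end{proof}

\begin{lemma}\label{le:local}
Consider a tame sequence and an open cube $U$ whose closure lies in the interior of $\X$. If
\[
 a>\frac{\sup_U\omega}{\mu(U)}\,\limsup\int_US_j[\D]\,dp,
 \qquad\text{then}\qquad
 \liminf\frac1{N_j}\sum_{p_i\in U}h(a^2v_i)\ge\mu(U).
\]
\end{lemma}

\begin{proof}
We first construct a large space of polynomials concentrated on $U$. Fix a small $\delta>0$ and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\mu(\{\chi=1\})>(1-\delta)\mu(U)$. By Jackson's theorem there are polynomials $\phi$ of degree $\lceil\sqrt j\rceil$ with $\|\chi-\phi\|_{L^\infty}=O(j^{-\infty})$, meaning smaller than every power of $1/j$. Lemma~\ref{le:szego}(a), applied to $\chi^2$, provides for large $j$ a subspace $V\subset P_{j-\lceil\sqrt j\rceil}$ with
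\[
 M:=\dim V\ge(1-\delta)\mu(U)N_j,\qquad
 \|\phi F\|_{L^2}^2\ge(1-\delta)\|F\|_{L^2}^2\quad(F\in V).
\]
Let $f(p)\in\R^M$ be the vector of values of an $L^2$-orthonormal basis of $\phi V\subset P_j$. Then $|f|^2\le\phi^2N_jB_j/(1-\delta)$. By Lemma~\ref{le:omega} and~\eqref{eq:nik}, for large $j$,
\[
 |f|^2\le\Theta:=(1-\delta)^{-2}N_j\sup_U\omega\ \text{ on }U,\qquad
 |f|=O(j^{-\infty})\ \text{ on }\X\setminus U.
\]

The matrix $A=\sum_iv_if(p_i)f(p_i)^T$ is invertible by tameness, and $f^TA^{-1}f\le S_j[\D]^2$. Where $f\ne0$, Jensen's inequality gives
\[
 2\log\frac{S_j[\D]}{|f|}\ge-\frac{f^T(\log A)f}{|f|^2}.
\]
We integrate against the probability measure $M^{-1}|f|^2dp$, use $\int ff^Tdp=I$, and apply Jensen's inequality again:
\[
 (\det A)^{-1/(2M)}\le\frac1M\int_\X|f|\,S_j[\D]\,dp
 \le\frac{\Theta^{1/2}}M\Big(\int_US_j[\D]\,dp+o(1)\Big).
\]
Since $\Theta/M\le(1-\delta)^{-3}\sup_U\omega/\mu(U)$, the right hand side is at most $a\Theta^{-1/2}$ for small $\delta$ and large $j$. Thus $\det(a^2A/\Theta)\ge1$. Lemma~\ref{le:matrix} applies with $x_i=a^2v_i$ for $p_i\in U$ and $x_i=O(j^{-\infty})v_i$ otherwise. The latter points contribute $o(1)$, because $h(x)\le sx/x_0$ and $\sum_iv_i\le j^{O(1)}$. Letting $\delta\to0$ proves the claim.
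\end{proof}

\section{Asymptotically optimal designs}\label{sec:optimal}

From now on we abbreviate
\[
 \alpha=\frac q{q+2s},\qquad\text{so that}\qquad 2s\alpha=q(1-\alpha).
\]

\subsection{Changing the weight}

Here $\X$ need not be convex.

\begin{lemma}\label{le:order}
For every weight $w$, the quotient $W_*(\tau,w)/(N\tau^{-2s})$ stays between positive constants as $\tau\to0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:construct} with $j=n+\Delta$ and $\epsilon=t=\tau/(2\|w\|_{L^q})$. By Lemma~\ref{le:reduce}(c) the design is feasible for small $\tau$, which gives the upper bound.

Suppose that $E_w(\D_\tau)\le\tau$ and $W(\tau^2\D_\tau)=o(N)$ along a sequence. Let $j=n-2\Delta$ and let $\X'\supset\X$ be a box. Add to $\tau^2\D_\tau$ the design of Lemma~\ref{le:construct} on $\X'$ with $\epsilon=t=j$. The union is tame on $\X'$ and has work $o(N)$. By Lemma~\ref{le:reduce}(b), its $S_j$ has bounded integral over a fixed cube in the interior of $\X$. Since $h(x)\le x^s$, this contradicts Lemma~\ref{le:local} on $\X'$.
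\end{proof}

The next lemma says that the posterior standard deviation responds locally to a change of the tolerances.

\begin{lemma}\label{le:rescale}
There are designs $\Z_\tau$ with $O(N)$ points and $W(\Z_\tau)=o(N\tau^{-2s})$ with the following property. For every regular family $\D_\tau$ and every weight $u$,
\[
 \sigma_{u(\D_\tau\cup\Z_\tau)}\le u^{-1/2}\sigma_{\D_\tau}+r_\tau,\qquad\|r_\tau\|_{L^q}=o(\tau).
\]
\end{lemma}

\begin{proof}
Let $j=n+2\Delta$. By Batson, Spielman and Srivastava~\cite{BSS}, any decomposition of the identity on $\R^M$ into positive rank one matrices contains $4M$ or fewer terms that have a nonnegative combination between $I$ and $9I$. We apply this to a positive cubature rule on $\X$ that is exact on $P_{2j}$, which exists by Tchakaloff's theorem. We obtain at most $4N_j$ points and coefficients $c_i>0$ with
\[
 \|F\|_{L^2}^2\le\sum_ic_iF(p_i)^2\le9\|F\|_{L^2}^2,\qquad F\in P_j.
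\]
In particular $\sum_ic_i\le9|\X|$. With precisions $N_jc_i$ these points have work $O(N)$, by concavity. Let $\Z$ be their union with the design of Lemma~\ref{le:construct} for $\epsilon=t=1$. Then
\[
 W(\Z)=O(N),\qquad S_j[\Z]\le1,\qquad\|F\|_\Z^2\ge N_j\|F\|_{L^2}^2\quad(F\in P_j).
\]
Put $\delta=1-N_{n-2\Delta}/N_j\to0$, $\eta=\delta^{1/(2q)}$ and $\Z_\tau=\eta\tau^{-2}\Z$.

Extend a basis of $P_{n-2\Delta}$ that is orthonormal for $\tau^2\D_\tau\cup\eta\Z$ to such a basis of $P_j$. Let $R^2$, with $R\ge0$, be the sum of the squares of the $\delta N_j$ new functions. Then $R^2\le1/\eta$ and $\int R^2dp\le\delta/\eta$, so
\[
 \|R\|_{L^q}^q\le\eta^{-q/2}(|\X|\delta)^{1/2}\to0 .
\]
Moreover $S_j[\D_\tau\cup\Z_\tau]\le S_{n-2\Delta}[\D_\tau]+\tau R$. Parts (c), (a) and (b) of Lemma~\ref{le:reduce}, in this order, now give
\[
 \sigma_{u(\D_\tau\cup\Z_\tau)}\le(1+o(1))u^{-1/2}(\sigma_{\D_\tau}+\tau R)+o(\tau).\qedhere
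\]
\end{proof}

\begin{theorem}\label{th:retune}
Let $\X$ be compact with nonempty interior, and let $\D_\tau$ be asymptotically optimal for a weight $w_0$. For any weight $w$ define
\[
 \varrho=(w/w_0)^{2s\alpha},\qquad
 b_\tau=\frac1{W(\D_\tau)}\sum_iv_i^s\varrho(p_i),
\]
where the sum runs over $\D_\tau$. Keep the positions of $\D_\tau\cup\Z_\tau$, and multiply the tolerance at each position $p$ by
\[
 b_\tau^{-1/q}\big(w_0(p)/w(p)\big)^{\alpha}.
\]
The resulting family is asymptotically optimal for $w$, and $W_*(\tau,w)\sim b_\tau^{1/\alpha}\,W_*(\tau,w_0)$.
\end{theorem}

\begin{proof}
Choose $\D'_\tau$ with $E_w(\D'_\tau)\le\tau$ and $W(\D_\tau')\sim W_*(\tau,w)$. Both families are regular by Lemma~\ref{le:order}. It suffices to prove the claims along a subsequence of any given sequence $\tau\to0$. We may therefore assume that
\[
 W_*(\tau,w_0)/(N\tau^{-2s})\to\Lambda\in(0,\infty),
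\]
and that the work and error measures of $\D_\tau$ and $\D_\tau'$ converge weakly to $(\mm_0,\ee_0)$ and $(\mm',\ee')$.

\emph{Attainable pairs.} Call a pair $(\mm,\ee)$ of finite measures attainable if some regular family along this sequence satisfies
\[
 \limsup\int\psi\,d\mm_\tau\le\int\psi\,d\mm,\qquad
 \limsup\int\psi\,d\ee_\tau\le\int\psi\,d\ee
\]
for all continuous $\psi\ge0$. If $(\mm,\ee)$ and $(\tilde\mm,\tilde\ee)$ are attainable, then so are
\begin{equation}\label{eq:ops}
 (u^s\mm,\ u^{-q/2}\ee)\qquad\text{and}\qquad(\mm+\tilde\mm,\ (1-\chi)\ee+\chi\tilde\ee)
\end{equation}
for every weight $u$ and every continuous $\chi:\X\to[0,1]$. The first claim is Lemma~\ref{le:rescale}, and the second follows by taking unions of designs.

A constant $u>(\int w_0^q\,d\ee)^{2/q}$ produces designs that are eventually feasible for $w_0$. Hence every attainable pair satisfies $\mm(\X)(\int w_0^q\,d\ee)^{2s/q}\ge\Lambda$. By the weighted inequality of arithmetic and geometric means, the measure
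\[
 \cc[\mm,\ee]=\alpha\Lambda^{-1}\mm+(1-\alpha)w_0^q\,\ee
\]
has mass at least one. By asymptotic optimality, $\lambda:=\cc[\mm_0,\ee_0]$ has mass at most one, so it is a probability measure. Taking $u=1+\theta\psi$ in~\eqref{eq:ops} and differentiating the mass at its minimum $\theta=0$ gives, because $\alpha s=(1-\alpha)q/2$,
\begin{equation}\label{eq:balance}
 \Lambda^{-1}\mm_0=w_0^q\,\ee_0=\lambda .
\end{equation}

\emph{Global optimality implies local optimality.} We claim that
\begin{equation}\label{eq:localopt}
 \lambda\le\cc[\mm,\ee]\quad\text{as measures, for every attainable pair.}
\end{equation}
Let $K\subset O\subset\X$ with $K$ compact and $O$ relatively open. Choose a continuous $\chi:\X\to[0,1]$ that equals one near $K$ and is supported in $O$. For $0<\delta<1$ choose continuous $u_0,u_1:\X\to[\delta,1]$ with
\[
 u_0=\delta\text{ on }K,\quad u_0=1\text{ on }\operatorname{supp}(1-\chi),\qquad
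 u_1=\delta\text{ on }\X\setminus O,\quad u_1=1\text{ on }\operatorname{supp}\chi.
\]
By~\eqref{eq:ops}, the pair $(u_0^s\mm_0+u_1^s\mm,\ (1-\chi)\ee_0+\chi\ee)$ is attainable. Therefore
\[
 1\le\lambda(\X\setminus K)+\cc[\mm,\ee](O)+\delta^s\Lambda^{-1}(\mm_0+\mm)(\X).
\]
Letting $\delta\to0$ and shrinking $O$ to $K$ gives $\lambda(K)\le\cc[\mm,\ee](K)$, which proves~\eqref{eq:localopt}.

\emph{Conclusion.} By~\eqref{eq:balance}, $b_\tau\to b:=\int\varrho\,d\lambda$. Up to a uniform factor $1+o(1)$, the family in the theorem is $u(\D_\tau\cup\Z_\tau)$ with $u=b^{2/q}(w/w_0)^{2\alpha}$. This function satisfies
\[
 u^s=b^{2s/q}\varrho,\qquad w^qu^{-q/2}=b^{-1}\varrho\,w_0^q .
\]
By Lemma~\ref{le:rescale} and~\eqref{eq:balance}, the family has $\limsup E_w/\tau\le1$, and its work divided by $N\tau^{-2s}$ tends to $\Lambda b^{1+2s/q}=\Lambda b^{1/\alpha}$. Increasing $u$ by any constant factor greater than one makes it eventually feasible. Hence $\mm'(\X)\le\Lambda b^{1/\alpha}$.

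Conversely, apply~\eqref{eq:localopt} to $(u^{-s}\mm',u^{q/2}\ee')$, multiply by $\varrho$ and integrate:
\[
 b\le\alpha\Lambda^{-1}b^{-2s/q}\,\mm'(\X)+(1-\alpha)\,b\int w^q\,d\ee'.
\]
Since $\int w^q\,d\ee'\le1$, this gives $\mm'(\X)\ge\Lambda b^{1/\alpha}$. As $\mm'(\X)$ is the limit of $W_*(\tau,w)/(N\tau^{-2s})$, both claims follow.
\end{proof}

Thus the nonconvex problem has to be solved for only one weight, say $w_0=1$, which requires no knowledge of the forward model.

\subsection{The minimal work on convex domains}

Let $\X$ be convex and let $\omega$ be the density from Lemma~\ref{le:omega}. Define
\begin{equation}\label{eq:Phi}
 \Phi_s(w)=\Big(\int_\X\big(w^{2s}\omega\big)^{\frac q{q+2s}}\,dp\Big)^{\frac{q+2s}q},\qquad
 t_w=\Big(\frac{\omega}{\Phi_s(w)\,w^q}\Big)^{\frac1{q+2s}}.
\end{equation}
The integral is finite because $\int\omega\,dp\le1$. Direct calculation gives $\|wt_w\|_{L^q}=1$ and $\int t_w^{-2s}\omega\,dp=\Phi_s(w)$. We also set
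\[
 c_s=\inf_{x>0}x^{-s}(1+x)=s^{-s}(1-s)^{-(1-s)}\le2,\qquad c_1=1.
\]

\begin{theorem}\label{th:convex}
Let $\X$ be compact and convex with nonempty interior, and let $w$ be a weight. As $\tau\to0$,
\begin{align}
 \Phi_s(w)-o(1)&\le\frac{W_*(\tau,w)}{N\tau^{-2s}}\le c_s\Phi_s(w)+o(1),\label{eq:main}\\
 \Phi_1(w)^s-o(1)&\le\frac{W_{\rm fix}(\tau,w)}{N\tau^{-2s}}\le c_s\Phi_1(w)^s+o(1).\label{eq:mainfix}
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\epsilon,t$ be weights with $\|wt\|_{L^q}<1$. The designs of Lemma~\ref{le:construct} for $j=n+\Delta$ have $O(N)$ points and are tame. Multiply their tolerances by $\tau$. They are then eventually feasible by Lemma~\ref{le:reduce}(c). By the leverage bound and Lemma~\ref{le:szego}(b), their work is at most
\begin{equation}\label{eq:upper}
 N\tau^{-2s}\Big(\int\epsilon^{-2s}\big(1+\epsilon^2/t^2\big)\,d\mu+o(1)\Big).
\end{equation}
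The infimum of the integral over constant multiples $\epsilon$ of $t$ is $c_s\int t^{-2s}d\mu$. Its infimum over constant $\epsilon$ is $c_s(\int t^{-2}d\mu)^s$.

Now take $t=\chi t_w+(1-\chi)R$, where $R>0$ is constant and $\chi$ is a continuous cutoff supported in the interior of $\X$. As $\chi$ increases to one in the interior, dominated convergence gives
\[
 \|wt\|_{L^q}\to1,\qquad\int t^{-2s}d\mu\to\Phi_s(w)+R^{-2s}\mu(\partial\X).
\]
Taking $R$ large and multiplying $t$ by a factor slightly below one proves the upper bound in~\eqref{eq:main}. The same approximation with the exponent $1$ in place of $s$ proves the one in~\eqref{eq:mainfix}.

\emph{Lower bounds.} Consider a regular family with $E_w(\D_\tau)\le(1+o(1))\tau$, and a sequence along which $\mm_\tau\to\mm$ and $\ee_\tau\to\ee$. Let $m$ and $\bar\sigma^q$ be the densities of the absolutely continuous parts. For almost every interior point $p$, the open cubes $U$ centered at $p$ and shrinking to it satisfy $\mm(\bar U)/|U|\to m(p)$ and $\ee(\bar U)/|U|\to\bar\sigma(p)^q$. Lemma~\ref{le:reduce}(b) and H\"older's inequality give
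\[
 \limsup\int_US_{n-2\Delta}[\tau^2\D_\tau]\,dp\le|U|^{1-1/q}\,\ee(\bar U)^{1/q}.
\]
By Lemma~\ref{le:local} and the continuity of $\omega$, every $a>\bar\sigma(p)$ and all sufficiently small $U$ satisfy
\begin{equation}\label{eq:h}
 \liminf\frac1N\sum_{p_i\in U}h(a^2\tau^2v_i)\ge\mu(U).
\end{equation}
Since $h(x)\le x^s$, we get $a^{2s}\mm(\bar U)\ge\mu(U)$, and consequently
\begin{equation}\label{eq:law}
 m\,\bar\sigma^{2s}\ge\omega\quad\text{almost everywhere.}
\end{equation}
H\"older's inequality now yields
\begin{equation}\label{eq:holder}
 \Phi_s(w)^\alpha\le\int_\X m^\alpha(w^q\bar\sigma^q)^{1-\alpha}\,dp
 \le\mm(\X)^\alpha\Big(\int w^q\,d\ee\Big)^{1-\alpha}\le\mm(\X)^\alpha .
\end{equation}
Applied to near-minimizers, this proves the lower bound in~\eqref{eq:main}.

Finally, consider a feasible design with $J$ points of equal precision $v$. By Lemma~\ref{le:reduce}(b), no nonzero polynomial in $P_{n-2\Delta}$ vanishes at all its points, so $J\ge N_{n-2\Delta}$. By~\eqref{eq:main} with exponent $1$, we have $Jv\ge(\Phi_1(w)-o(1))N\tau^{-2}$. Its work equals $J^{1-s}(Jv)^s$, which completes the proof.
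\end{proof}

\section{Intervals and rectangles}\label{sec:box}

An affine change of variables preserves the class of kernels, so we take $\X=[-1,1]^d$. Then $\mu=\omega\,dp$ with $\omega$ given by~\eqref{eq:arcsine}. Except in Corollary~\ref{co:gain} we assume $d\le2$.

\subsection{Optimal positions and tolerances}

\paragraph{The nodes.}
Let $G_J$ consist of the points $(\cos(\pi l_1/J),\dots,\cos(\pi l_d/J))$ with integers $0\le l_1,\dots,l_d\le J$, where for $d=2$ we require $l_1+l_2$ to be even. These are the Chebyshev--Lobatto points and a checkerboard grid of Morrow--Patterson type~\cite{MP}. The measures $d!\,J^{-d}\sum_{p\in G_J}\delta_p$ converge weakly to $\mu$, and
\begin{equation}\label{eq:mz}
 \int F^2\,d\mu\le\frac{d!}{J^d}\sum_{p\in G_J}F(p)^2,\qquad F\in P_j,\quad j<J.
\end{equation}
Indeed, $G_J$ is the image under the componentwise cosine of a lattice with $2J^d$ points on the torus, and each node has at most $2^d$ preimages. The frequencies that this lattice aliases to zero satisfy $\gamma_1\in2J\mathbb Z$ for $d=1$ and $\gamma_1\pm\gamma_2\in2J\mathbb Z$ for $d=2$. The nonzero ones have $\ell^1$ norm at least $2J$. Hence the lattice rule integrates $F(\cos\theta)^2$ exactly.

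Give the points of $G_J$ unit tolerance. If $C_\gamma$ are the $\mu$-orthonormal product Chebyshev polynomials, \eqref{eq:mz} implies
\begin{equation}\label{eq:cheb}
 S_j[G_J]^2\le\frac{d!\,N_j}{J^d}\,Q_j,\qquad Q_j=\frac1{N_j}\sum_{|\gamma|\le j}C_\gamma^2 .
\end{equation}
Here $C_\gamma(\cos\theta)^2=\prod_{l:\gamma_l\ne0}(1+\cos2\gamma_l\theta_l)$. Thus $Q_j\le2^d$. Moreover $Q_j\to1$ at every interior point, because the partial sums of $\sum_{r\ge1}\cos2r\theta$ are bounded for $0<\theta<\pi$. We put $J_\tau=n+2\Delta+1$.

\begin{theorem}\label{th:box}
Let $\X=[-1,1]^d$ with $d\le2$, and let $w$ be a weight.
\begin{enumerate}
\item[(a)] We have $W_*(\tau,w)\sim\Phi_s(w)\,N\tau^{-2s}$. For every $R>0$, the design with positions $G_{J_\tau}$ and tolerances $\tau\min\{t_w(p),R\}$ satisfies $E_w\le\tau$ for small $\tau$, and its work is at most $(\Phi_s(w)+R^{-2s}+o(1))N\tau^{-2s}$.
\item[(b)] Let $s<1$, let $\D_\tau$ be any asymptotically optimal family, and let $0<\eta<1$. Call an evaluation \emph{$\eta$-matched} if $p_i$ is an interior point and
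\[
 \Big|\frac{\epsilon_i}{\tau\,t_w(p_i)}-1\Big|\le\eta .
\]
The evaluations that are not $\eta$-matched take a fraction $o(1)$ of the work. Every closed box $K$ in the interior of $\X$ contains $(\mu(K)+o(1))N$ evaluations that are $\eta$-matched.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $t_w$ tends to infinity at the boundary. Hence $t=\min\{t_w,R\}$ is a weight and $\|wt\|_{L^q}<1$. By Lemma~\ref{le:reduce}(c),(a) and~\eqref{eq:cheb}, the posterior standard deviation of the design is at most $(1+o(1))\tau tQ_{n+2\Delta}^{1/2}+o(\tau)$. Dominated convergence gives $\limsup E_w/\tau<1$. The work divided by $N\tau^{-2s}$ tends to $\int t^{-2s}d\mu\le\Phi_s(w)+R^{-2s}$. Since $R$ is arbitrary, the lower bound in~\eqref{eq:main} is attained.

(b) The family is regular. By (a), every pair of subsequential limits $(\mm,\ee)$ gives equality throughout~\eqref{eq:holder}. Therefore neither measure has a singular part, $m=\Phi_s(w)w^q\bar\sigma^q$, and $m\bar\sigma^{2s}=\omega$ almost everywhere. This determines the limits:
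\[
 \mm_\tau\to\mm=t_w^{-2s}\mu,\qquad\ee_\tau\to t_w^q\,dp.
\]
Let $\mathbf b$ be a subsequential limit of the part of $\mm_\tau$ carried by the evaluations that are not $\eta$-matched. Since $\mathbf b\le\mm$, it is absolutely continuous. Fix an interior point $p$. If $a>t_w(p)$ is close to $t_w(p)$ and the cube $U$ around $p$ is small, then every such evaluation in $U$ has $|a^2\tau^2v_i-1|$ bounded below by a positive number depending only on $\eta$. By~\eqref{eq:gap} and~\eqref{eq:h} there is $c=c(\eta,s)>0$ with
\[
 a^{2s}\big(\mm(U)-c\,\mathbf b(U)\big)\ge\mu(U).
\]
Shrinking $U$ and then letting $a\downarrow t_w(p)$ shows that the density of $\mathbf b$ vanishes almost everywhere. Thus $\mathbf b=0$, which is the first claim.

Now let $0<\eta'<\eta$. Every $\eta$-matched evaluation in $K$ has work at least a constant times $\tau^{-2s}$. By the first claim, all but $o(N)$ of them are $\eta'$-matched. For these we have $(\tau^2v_i)^st_w(p_i)^{2s}=1+O(\eta')$. Their number divided by $N$ is therefore
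\[
 (1+O(\eta'))\int_Kt_w^{2s}\,d\mm+o(1)=(1+O(\eta'))\mu(K)+o(1).
\]
Let $\eta'\to0$.
\end{proof}

\subsection{The saving due to variable tolerances}

A design with a single tolerance needs the point density $\omega$ everywhere, and it can reach a higher local accuracy only by oversampling. This leads to the functional
\[
 \Psi_s(w)=\inf\Big\{\epsilon^{2-2s}\int t^{-2}\,d\mu\ :\ \epsilon>0,\ \ t:\X\to(0,\epsilon]\text{ measurable},\ \ \|wt\|_{L^q}\le1\Big\}.
\]

\begin{theorem}\label{th:fix}
Let $\X=[-1,1]^d$ with $d\le2$, let $s<1$, and let $w$ be a weight. Then $W_{\rm fix}(\tau,w)\sim\Psi_s(w)\,N\tau^{-2s}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take feasible near-minimizers with $J$ points of precision $\hat v\tau^{-2}$. Theorem~\ref{th:convex} and its proof give $J\hat v^s=O(N)$, $J\ge cN$ and $J\hat v\ge cN$. As $s<1$, the number $\hat v$ stays between positive constants, and $J=O(N)$. Pass to a subsequence along which $\hat v\to\epsilon^{-2}$ and both $\ee_\tau$ and $N^{-1}\sum_i\delta_{p_i}$ converge. Let $\bar\sigma^q$ and $r$ be the densities of the absolutely continuous parts of these limits.

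Since leverages are at most one, Lemma~\ref{le:szego}(b) gives $r\ge\omega$. The family is also regular for the exponent $1$, and~\eqref{eq:law} with that exponent gives $\epsilon^{-2}r\bar\sigma^2\ge\omega$. Thus $t=\epsilon(\omega/r)^{1/2}$ satisfies $t\le\min\{\epsilon,\bar\sigma\}$ almost everywhere and is admissible for $\Psi_s$. The limit of the work divided by $N\tau^{-2s}$ is at least
\[
 \epsilon^{-2s}\int r\,dp=\epsilon^{2-2s}\int t^{-2}d\mu\ge\Psi_s(w).
\]

\emph{Upper bound.} Take an admissible pair $(\epsilon,t)$ with finite value. Replacing $t^{-2}$ by its $\mu$-averages on dyadic boxes preserves both $t\le\epsilon$ and $\int t^{-2}d\mu$. As the partition is refined, $\|wt\|_{L^q}$ converges to its original value by dominated convergence. After multiplying $\epsilon$ and $t$ by a factor slightly below one, we may thus assume that $t=t_l$ on finitely many boxes $K_l$ partitioning $\X$, and that $\|wt\|_{L^q}<1$.

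Let $\mathcal A_l$ have positions $G_{J_l}$, where $J_l=\lceil(\epsilon/t_l)^{2/d}J_\tau\rceil$, and tolerance $\epsilon$. By~\eqref{eq:cheb}, $S_{n+2\Delta}[\mathcal A_l]$ is uniformly bounded, and its upper limit is at most $t_l$ at interior points. Let $U_l\supset\bar K_l$ be slightly larger open boxes, and let $\D$ be the union of the parts of the $\mathcal A_l$ lying in $U_l$. Choose $\chi_l\in C_c^\infty(U_l)$ with $0\le\chi_l\le1$ and $\chi_l=1$ on $K_l$, and $\phi_l\in P_\Delta$ with $\|\chi_l-\phi_l\|_{L^\infty}=O(n^{-\infty})$. For $F\in P_{n+\Delta}$ we have on $K_l$
\[
 (1-o(1))|F|\le|\phi_lF|\le S_{n+2\Delta}[\mathcal A_l]\,\big(\|F\|_\D+o(1)\|F\|_{L^\infty}\big).
\]
Taking suprema gives $\|F\|_{L^\infty}\le C\|F\|_\D$. Inserting this bound shows that $S_{n+\Delta}[\D]\le(1+o(1))S_{n+2\Delta}[\mathcal A_l]$ on $K_l$. By Lemma~\ref{le:reduce}(c) and dominated convergence, $\tau^{-2}\D$ is eventually feasible. Its work divided by $N\tau^{-2s}$ tends to $\epsilon^{2-2s}\sum_lt_l^{-2}\mu(U_l)$. Shrink $U_l$ to $\bar K_l$.
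\end{proof}

\begin{corollary}\label{co:gain}
Let $\X=[-1,1]^d$ with arbitrary $d$, let $s<1$, and let $w$ be a weight with $\kappa=\max w/\min w$. Then
\[
 \limsup_{\tau\to0}\frac{W_{\rm fix}(\tau,w)}{W_*(\tau,w)}\le c_s\,(2^{d/q}\kappa)^\vartheta,\qquad
 \vartheta=\frac{2qs(1-s)}{q+2s},
\]
and no such bound holds with a smaller power of $\kappa$. For $d\le2$ the quotient converges to $\Psi_s(w)/\Phi_s(w)>1$.
\end{corollary}

\begin{proof}
Put $z=w\omega^{-1/q}$, $r=2sq/(q+2s)$ and $r_1=2q/(q+2)>r$, and write $\|z\|_r=(\int z^rd\mu)^{1/r}$. Then $\Phi_s(w)=\|z\|_r^{2s}$ and $\Phi_1(w)^s=\|z\|_{r_1}^{2s}$. By Theorem~\ref{th:convex}, all limit points of the quotient lie within a factor $c_s$ of
\[
 \Gamma=\big(\|z\|_{r_1}/\|z\|_r\big)^{2s}\le\big(\|z\|_\infty/\|z\|_r\big)^{\vartheta},
\]
where we used $\vartheta=2s(1-r/r_1)$. By~\eqref{eq:arcsine} and Jensen's inequality,
\[
 \|z\|_\infty\le\pi^{d/q}\max w,\qquad
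 \|z\|_r\ge\exp\int\log z\,d\mu\ge(\pi/2)^{d/q}\min w.
\]
This proves the bound. For sharpness, let $1\le w\le\kappa$ equal $\kappa$ on a central cube of volume $\kappa^{-r}$, and equal one outside the doubled cube. As $\kappa\to\infty$, we have $\|z\|_r=O(1)$ and $\|z\|_{r_1}\ge c\kappa^{1-r/r_1}$, so $\Gamma\ge c'\kappa^\vartheta$.

For $d\le2$ the limit is given by Theorems~\ref{th:box} and~\ref{th:fix}. It is at least $\Gamma$ by~\eqref{eq:mainfix}, and $\Gamma>1$ because $z$ is not constant.
\end{proof}

\begin{remark}
For $d=q=2$ and $s=1/2$ the bound is $2(2\kappa)^{1/3}$. A limiting saving of $100$ therefore requires $\kappa\ge62\,500$. This does not contradict the experiments in~\cite{SW23}, which compare two particular algorithms at a moderate target error.
\end{remark}

\subsection{Deterministic errors and unknown weights}

Finite element errors are not independent random variables, and the error estimate in~\cite{SW23} was observed to be too optimistic for such data. The design of Theorem~\ref{th:box} has asymptotically one point per degree of freedom, so it does not rely on errors averaging out. For $q=2$, a polynomial fit to the same data reaches the target error without any stochastic assumption.

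\begin{proposition}\label{pr:det}
Let $\X=[-1,1]^d$, $d\le2$, $q=2$, $y\in H$ and $t=\min\{t_w,R\}$. Let $u=w^2/\omega+\delta$, where $\delta>0$ is so small that $\int ut^2d\mu<1$. For arbitrary data with $|\hat y(p)-y(p)|\le\tau t(p)$ on $G_{J_\tau}$, let $F_\tau\in P_{n+\Delta}$ minimize $\sum_{p\in G_{J_\tau}}u(p)(F(p)-\hat y(p))^2$. Then $\|w(F_\tau-y)\|_{L^2}\le\tau$ for all sufficiently small $\tau$, uniformly in the data.
\end{proposition}

\begin{proof}
Such a $\delta$ exists because $\|wt\|_{L^2}<1$, and $u$ is a weight. Choose $\phi\in P_\Delta$ with $\phi^2/u\to1$ uniformly. Applying~\eqref{eq:mz} to $\phi F$ gives
\[
 \|wF\|_{L^2}^2\le\int uF^2d\mu\le\frac{1+o(1)}N\sum_{p\in G_{J_\tau}}u(p)F(p)^2,\qquad F\in P_{n+\Delta}.
\]
Let $F_y$ be the Taylor polynomial from~\eqref{eq:two}, so that $\|y-F_y\|_{L^\infty}=o(\tau)$. The polynomial $F=F_\tau-F_y$ is the discrete orthogonal projection of $\hat y-F_y$. For this $F$, the right hand side is therefore at most $(1+o(1))\tau^2\int ut^2d\mu$, and the claim follows from the triangle inequality.
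\end{proof}

\begin{remark}
In parameter identification, $w$ depends on the unknown Jacobian of $y$. Suppose that $d\le2$, that the components of $y$ lie in $H$, that the solver errors are bounded by the tolerances, and that $w(p)$ is a known continuous positive function of $(p,y'(p))$. Then two passes over $G_{J_\tau}$ suffice. The first uses the tolerance $\tau^{1/2}$ and has negligible work $O(N\tau^{-s})$. By \eqref{eq:mz}, \eqref{eq:nik} and Markov's inequality, its least squares polynomial differs from $F_y$ by $n^{O(1)}\tau^{1/2}\to0$ in $C^1$, and $F_y\to y$ in $C^1$. This determines $\min\{t_w,R\}$ up to a uniform factor $1+o(1)$. The second pass continues the same solves to the resulting tolerances, and it has the error and work bounds of Theorem~\ref{th:box}(a).
\end{remark}

\section{Conclusion}

For the squared exponential kernel and small target errors, the two parts of the design problem separate. The positions can be chosen without regard to the inverse problem, and a continuous positive weight enters only through the tolerances, as the power $w^{-q/(q+2s)}$. On intervals and rectangles with $s<1$ this structure is forced, and both the minimal work and the saving over a single tolerance are known to leading order.

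The results are asymptotic. Since $n$ grows slowly as $\tau\to0$, adapting the positions may still be useful at moderate accuracy or for very concentrated weights. Hyperparameter estimation and kernels of finite smoothness are not covered. For $s<1$ and convex domains other than intervals and parallelograms, the gap $c_s\le2$ in Theorem~\ref{th:convex} remains. Huang~\cite{Huang} shows that isometric polynomial sampling on cubes needs redundant nodes when $d\ge3$, which suggests that our lower bound is not attained there. We have not proved this.

\end{document}
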